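# Uniqueness and optimality in mean-time path planning: a local equivalence for analytic currents

Claude

*Autonomous unpublished manuscript*

## Abstract

Valyou, Brandman and Lee [1] proposed a system of Hamilton-Jacobi equations for the path that minimizes a vehicle's mean travel time over an ensemble of ocean forecasts. We ask whether the system can be wrong and still give only one answer. For planar, real-analytic currents slower than the vehicle, we prove that near the starting point it cannot. The system has a classical solution there, and this is its only solution if and only if it equals the optimal mean time. Otherwise a pair of shocks can emerge from a point where the classical solution is analytic, and every small sublevel set of that solution carries a continuum of solutions with smaller mean times. An explicit kernel decides between the two cases. At distance $r$ from the starting point, every solution is within $O(r^5)$ of the optimum. For generic ensembles with at least two members, no solution is optimal everywhere, and both the error and the spread among solutions attain this order.

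## 1 Introduction

A vehicle that must choose its path before learning which ocean forecast is correct has one arrival time for each forecast. The framework of [1] minimizes the mean of these times. It couples a Hamilton-Jacobi equation for the mean to one transport equation for each ensemble member, and so keeps a single vector of arrival times at each point. When the currents depend on time, the vector with the smallest mean need not be the best one from which to continue. The system may therefore miss the optimum. When it does, does it at least determine its own answer?

For a single forecast, a time-independent Hamilton-Jacobi equation suffices even if the current depends on time [2]. Auxiliary transport equations that measure other costs along optimal paths appear in [3], where they do not feed back into the Hamiltonian. On networks with random, time-dependent travel times, Hall [4] showed that standard shortest-path algorithms can miss the least expected time; see also [5, 6]. Those algorithms still return a definite answer, apart from ties. For the continuous system, existence and uniqueness are left open in [1].

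Related systems describe equilibria in time-inconsistent control [7]. The closest result we know is due to Lü, Ma and Wang [8]. They prove that a discount function is multiplicative if and only if every admissible choice of the remaining data yields a unique continuous equilibrium. That equivalence quantifies over the data, whereas ours holds for each ensemble separately. Our picture of one family of rays invading another is borrowed from geometric models of competing microbial colonies [9]. There the invader has a speed advantage from the outset. Here it has none, and it gains one by invading.

We work in the plane, with currents that are slower than the vehicle and real-analytic where they are used. We obtain three results.

1. An analytic solution branches wherever the leading coefficient of a certain kernel $K$ is nonzero (Theorem 3). The new solution is constructed up to a slightly higher level of the mean time. Its values are attained by actual paths, and inside a thin wedge its mean time is strictly smaller.
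2. Near the starting point, uniqueness, optimality and the identity $K\equiv0$ are equivalent (Theorem 5).
3. Near the starting point, the error and the ambiguity are at most of fifth order in the distance, and generically of exactly this order (Theorem 6). In particular, the claim in [1, Proposition 1] that the optimal mean time solves the system needs an additional hypothesis.

Section 2 defines solutions and constructs the classical one. Section 3 proves the branching theorem, and Section 4 proves the other two results. Section 5 treats examples, and Section 6 lists remaining questions. Appendix A collects the analytic existence results that we use.

## 2 Governing System: Solutions and Rays

### 2.1 Transport Model

We place the starting point at $\mathbf x_S=0\in\mathbb R^2$ and take the vehicle's maximum speed to be $1$. The ensemble consists of smooth currents $\mathbf v_1(\mathbf x,t),\dots,\mathbf v_n(\mathbf x,t)$ with positive probabilities, written as a row vector $p=(p_1,\dots,p_n)$. Throughout, $\sup|\mathbf v_i|<1$ and each $\mathbf v_i$ is real-analytic near $(\mathbf x_S,0)$.

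Let $F_i(\mathbf x,t,\xi)$ be the positive number $F$ with $|\xi/F-\mathbf v_i(\mathbf x,t)|=1$, and let $F_i(\mathbf x,t,0)=0$. For $\mathbf e_\theta=(\cos\theta,\sin\theta)$, the number $1/F_i(\mathbf x,t,\mathbf e_\theta)$ is the ground speed $s_{i,max}$ of [1].

As a function of $\xi$, $F_i$ is the gauge of a disc. Hence, if the unit vector $\xi$ makes an angle $\vartheta\in(-\pi,\pi]$ with the unit vector $\mathbf e$, the excess $\mathcal E_i=F_i(\mathbf x,t,\xi)-\partial_\xi F_i(\mathbf x,t,\mathbf e)\cdot\xi$ satisfies

$$c\vartheta^2\le \mathcal E_i\le C\vartheta^2,\qquad \mathcal E_i=\tfrac12g_i\vartheta^2+O(|\vartheta|^3),\qquad g_i=g_i(\mathbf x,t,\mathbf e)>0. \tag{1}$$

A *route* is a Lipschitz curve $\gamma$ starting at $\mathbf x_S$. Its *clocks* $\mathbf t=(t_1,\dots,t_n)$ solve $\dot t_i=F_i(\gamma,t_i,\dot\gamma)$ with $t_i(0)=0$. The optimal mean time $V(\mathbf x)$ is the infimum of the final value of $p\mathbf t$ over all routes ending at $\mathbf x$.

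### 2.2 Solutions of the Hamilton-Jacobi System

Put $\bar F(\mathbf x,\mathbf t,\xi)=\sum_ip_iF_i(\mathbf x,t_i,\xi)$. After removing a positive factor that affects neither the equation nor its minimizer $\theta^*$, the system of [1] reads

$$\min_\theta\{\bar F(\mathbf x,\mathbf T,\mathbf e_\theta)-\nabla u\cdot\mathbf e_\theta\}=0,\qquad \nabla T_i\cdot\mathbf e_{\theta^*}=F_i(\mathbf x,T_i,\mathbf e_{\theta^*}), \tag{2}$$

with $u=T_i=0$ at $\mathbf x_S$. Even for steady currents, the $T_i$ can jump where two routes tie. We therefore use an integrated form of (2), in the spirit of the Monge solutions of [10].

**Definition 1.** A *solution* on a set $\Omega\ni\mathbf x_S$ is a Borel map $\mathbf T:\Omega\to\mathbb R^n$, with mean $u=p\mathbf T$, such that:

- **(S1)** every point of $\Omega$ is the end of a route $\gamma$ in $\Omega$ whose clocks equal $\mathbf T(\gamma)$ along its whole length;
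- **(S2)** every Lipschitz curve $\gamma:[0,1]\to\Omega$ satisfies $u(\gamma(1))-u(\gamma(0))\le\int_0^1\bar F(\gamma,\mathbf T(\gamma),\dot\gamma)$.

By (S1), every solution has $u\ge V$. A continuous solution of (2) that is smooth away from $\mathbf x_S$, and whose characteristics lead back to $\mathbf x_S$, satisfies Definition 1.

Conversely, suppose a solution is smooth near a point other than $\mathbf x_S$. Then (S2) gives $\nabla u\cdot\xi\le\bar F(\mathbf x,\mathbf T,\xi)$ there, and (S1) gives equality for some unit vector $\mathbf e$. Thus $\nabla u=\partial_\xi\bar F(\mathbf x,\mathbf T,\mathbf e)$, and $\mathbf e$ is unique by (1). The routes in (S1) follow the integral curves of $\mathbf e$, which we call *rays*, and (2) holds.

Where $\mathbf T$ is smooth, define $a_i$ and $m_i$ by

$$a_i=\partial_tF_i(\mathbf x,T_i,\mathbf e),\qquad \nabla T_i=\partial_\xi F_i(\mathbf x,T_i,\mathbf e)+m_i\mathbf e^\perp. \tag{3}$$

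Then $\sum_ip_im_i=0$. On each ray, parametrized by arc length, set

$$\Phi_i(s,\sigma)=\exp\int_\sigma^sa_i,\qquad K(s,\sigma)=\sum_ip_i\Phi_i(s,\sigma)m_i(\sigma),\qquad \kappa_k=\partial_s^kK\big|_{s=\sigma}. \tag{4}$$

In particular, $\kappa_0=0$ and $\kappa_1=\sum_ip_ia_im_i$.

**Remark 1.** To first order, a sidestep of size $\varepsilon$ at $\sigma$ changes $t_i-T_i$ by $-\varepsilon m_i$. These changes have mean zero, so (2) is indifferent to the sidestep. They are then amplified at different rates, and at $s$ their mean is $-\varepsilon K(s,\sigma)$.

### 2.3 Fields of Trajectories

In coordinates $(x,z)$, a curve $z(x)$ and its clocks satisfy a system of the form

$$z'=q,\qquad \mathbf t'=G(x,z,\mathbf t,q),\qquad g:=pG_{qq}>0. \tag{5}$$

In Cartesian coordinates, $G_i=F_i((x,z),t_i,(1,q))$. Because we will change variables, we allow any analytic $G$ and any constant row vector $p$ with $g>0$.

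For a family of trajectories indexed by $\alpha$, put $J=z_\alpha$ and $M=\mathbf t_\alpha-G_qJ$, with derivatives taken at fixed $x$. We call the family a *field* if $pM=0$. In Cartesian coordinates this says that

$$d(p\mathbf t)=\partial_\xi\bar F\cdot d\mathbf x \tag{6}$$

along the family. A field therefore solves (2) wherever $J\ne0$.

Differentiating $M$ gives

$$M'=G_{\mathbf t}M+(b-G_{qq}q')J,\qquad b:=G_z+G_{\mathbf t}G_q-G_{qx}-qG_{qz}-G_{q\mathbf t}G. \tag{7}$$

Where $J\neq0$, it follows that $pM$ is constant on trajectories exactly when

$$gq'=pb+pG_{\mathbf t}M/J. \tag{8}$$

The next lemma covers both trajectories issuing from a point and trajectories leaving a given one tangentially.

**Lemma 1.** *Let $\alpha\mapsto(x_0,z_0,\mathbf t_0,q_0)$ be analytic, with*

$$\dot z_0=q_0\dot x_0,\qquad \dot{\mathbf t}_0=G\dot x_0,\qquad \nu:=\dot q_0-\dot x_0\,pb/g\ne0 .$$

*Locally there is exactly one analytic field with these initial states and with $J'\neq0$ at $x=x_0$. With $\sigma=x-x_0(\alpha)$, it satisfies*

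$$J=\nu\sigma+O(\sigma^2),\qquad M=\tfrac12\nu\sigma^2\,(b-G_{qq}\,pb/g)+O(\sigma^3).$$

*It is jointly analytic in any further analytic parameters.*

*Proof.* In such a field, $J$, $M$ and $M'$ vanish at $\sigma=0$. Write $J=\sigma\hat J$ and $M=\sigma^2N$, and put $k=(pb+\sigma\,pG_{\mathbf t}N/\hat J)/g$. In the variables $(\sigma,\alpha)$, equations (5), (7) and (8) give

$$z_\sigma=q,\qquad \mathbf t_\sigma=G,\qquad q_\sigma=k,$$

$$\sigma\hat J_\sigma+\hat J=q_\alpha-\dot x_0k,\qquad \sigma N_\sigma+2N=\sigma G_{\mathbf t}N+(b-G_{qq}k)\hat J .$$

Setting $\sigma=0$ forces the stated initial values of $\hat J$ and $N$. After all initial values are subtracted, Lemma A1 gives a unique analytic solution.

For this solution, $\sigma\hat J$ and the actual $J$ have the same derivative and initial value, so they agree. Then $\sigma^2N$ and the actual $M$ both solve (7) with zero initial value, so they agree too. Finally, (8) gives $pM=0$. ∎

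### 2.4 The Classical Solution

Apply Lemma 1 with $x_0=z_0=0$, $\mathbf t_0=0$ and $q_0=\alpha$, in finitely many rotated frames. By uniqueness, the fields agree on overlaps. In terms of arc length $s$ and launch angle $\alpha$, they form an analytic family

$$\mathbf X(s,\alpha)=s\,\mathbf e_\alpha+O(s^2)$$

that simply covers a punctured neighborhood of $\mathbf x_S$. By (6) and (1), its clocks define a solution $\mathbf T^0$. We call it the *classical solution*, and for small $R$ we put

$$u^0=p\mathbf T^0,\qquad \Omega_R=\{u^0\le R\}.$$

For this solution, $a_i$ and $m_i$ are analytic in $(s,\alpha)$ up to $s=0$, and $m_i=O(s)$. Lemma 1 gives

$$K(s,\sigma)=\kappa_S(\alpha)\,\sigma(s-\sigma)+O(s^3)\quad(0\le\sigma\le s),\qquad \kappa_S=\frac12\sum_ip_ia_i\Big(b_i-g_i\frac{pb}{g_S}\Big), \tag{9}$$

where $g_S=\sum_ip_ig_i$. The quantities in $\kappa_S$ and $g_S$ are evaluated at $\mathbf x_S$, with $\mathbf t=0$, $q=0$ and the $x$-axis along $\mathbf e_\alpha$.

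## 3 Branching of Solutions

In this section we construct a trajectory that leaves a ray and cuts across its neighbors, while exactly matching their mean time. We call it the *front*. The trajectories that leave the front tangentially then fill a wedge with smaller mean times.

### 3.1 Construction of the Wedge

We use variables in which the given rays are the lines $z=\text{const}$ and the given clocks are zero. Writing $\mathbf d$ for the clocks and $w=p\mathbf d$, we assume that (5) has the form

$$G=A(x,z)\mathbf d-\mathbf m(x,z)q+O(|\mathbf d|^2+q^2),\qquad p\mathbf m=0. \tag{10}$$

Define row vectors $\lambda_0=p$ and $\lambda_{k+1}=\partial_x\lambda_k+\lambda_kA$. In this subsection $\kappa_k$ denotes $\lambda_k\mathbf m$; Section 3.2 relates it to (4).

**Proposition 2.** *Suppose $\kappa_0\equiv\dots\equiv\kappa_{j-1}\equiv0$ and $\kappa_j(0,0)>0$. There are $x_1>0$ and analytic curves $z_\pm(x)=\pm c_\pm x^{j+1}+O(x^{j+2})$, with $c_\pm>0$, such that the wedge*

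$$\mathcal W=\{0\le x\le x_1,\ z_-(x)\le z\le z_+(x)\}$$

*has the following properties.*

1. *The curve $z_+$ is a trajectory starting with $\mathbf d=0$. An analytic field of trajectories leaves it tangentially, with its clocks. Followed until they meet $z_-$, these trajectories cover $\mathcal W\setminus\{0\}$ simply, with $J\neq0$ off $z_+$.*
2. *The mean $w$ vanishes on $z_\pm$ and is negative between them.*
3. *If $j=1$, then $c_+=\kappa_1/(2g)$, $c_-=\kappa_1/(16g)$, $w(x,0)\le-cx^3$, and $\min_zw=-\kappa_1^2x^3/(12g)+O(x^4)$, with $\kappa_1$ and $g$ taken at the origin.*

*The construction is analytic, and $x_1$ and the constants are locally uniform, in any further analytic parameters.*

*Proof.* **Step 1: a model system.** Put $y_k=\lambda_k\mathbf d$ for $0\le k\le j$, so that $y_0=w$. Along a trajectory,

$$y_k'=y_{k+1}+R_k\quad(k<j),\qquad y_j'=-\kappa_jq+\lambda_{j+1}\mathbf d+R_j,\qquad \mathbf d'=G .$$

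Here $R_k=\lambda_k(G-A\mathbf d+\mathbf mq)+q(\partial_z\lambda_k)\mathbf d$ is at least quadratic in $(\mathbf d,q)$.

We regard $(y_0,\dots,y_j,\mathbf d)$ as independent clocks with mean $y_0$. The differences $y_k-\lambda_k\mathbf d$ solve a homogeneous linear system, so they vanish on all trajectories from the origin. The quantities $g$ and $pM$ are unchanged.

Give $x$ weight $1$, $q$ weight $j$, $z$ and $\mathbf d$ weight $j+1$, and $y_k$ weight $2j+1-k$. Dividing each variable by $\varepsilon^{\text{weight}}$ produces a system $G^\varepsilon$ that is analytic in $\varepsilon$ at $0$. We also divide $z$ and $q$ by $\kappa_j/g$, and each $y_k$ by $\kappa_j^2/g$, using the values at the origin. The system $G^0$ is then

$$y_0'=y_1+\tfrac12q^2,\qquad y_k'=y_{k+1}\quad(0<k<j),\qquad y_j'=-q, \tag{11}$$

together with $\mathbf d'=\text{const}\cdot q$. On a trajectory of (11) from the origin, $-y_1$ is the $(j-1)$-fold integral of $z$.

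**Step 2: the front.** We seek a trajectory from the origin with $y_0'\equiv0$. In (11), one is given by $q=c_jx^j$, where $c_j=2\,j!/(2j)!$.

In the full system, write each variable as $x^{\text{weight}}$ times a hatted variable. The condition $y_0'=0$ becomes $\hat y_1+\frac12\hat q^2+O(x)=0$, which determines $\hat q$ analytically near $c_j$. The remaining equations have the form $xW'=f(x,W)$, and the model trajectory is a zero of $f(0,\cdot)$. The eigenvalues of the linearization are $-(j+1)$ and the roots $\mu$ of

$$\prod_{k=j+1}^{2j}(\mu+k)=\frac1{c_j}=\frac12\prod_{k=j+1}^{2j}k .$$

None is a positive integer, so Lemma A2 gives an analytic front $z_+$.

**Step 3: the trajectories leaving the front.** In (11) we have $pb=-1$ if $j=1$, and $pb=0$ otherwise. At $x=1$ the model front therefore has $\nu=jc_j-pb>0$. Lemma 1 applies to $G^\varepsilon$ and the rescaled front near $x=1$, with $\varepsilon$ as a parameter.

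For the trajectory that leaves the actual front at $x=\alpha$, write each variable as $\alpha^{\text{weight}}$ times a function of $(\tau,\alpha)$, where $\tau=x/\alpha$. Call these functions collectively $U$. Taking $\varepsilon=\alpha$ and using the uniqueness in Lemma 1, we find that $U$ is analytic near $(1,0)$.

In these variables, $\alpha$ times the $\alpha$-derivative at fixed $x$ acts as $\text{weight}+\alpha\partial_\alpha-\tau\partial_\tau$. Hence (5) and (8) take the form

$$U_\tau=f(\tau,\alpha,U,\alpha U_\alpha), \tag{12}$$

with $f$ analytic wherever $\alpha^{-j}J\ne0$.

At $\alpha=0$, (12) is an ordinary differential equation describing a self-similar field of (11). Let $Z(\tau)$, $\Psi(\tau)$ and $\mathcal J(\tau)$ be its profiles for $z$, $y_0$ and $J$. Equation (8) and the condition $pM=0$ become

$$Z''=-\frac{B}{\mathcal J},\qquad \mathcal J=(j+1)Z-\tau Z',\qquad (2j+1)\Psi-\tau\Psi'=Z'\mathcal J, \tag{13}$$

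where $B$ is the $(j-1)$-fold integral of $\mathcal J$ from $\tau=1$. At $\tau=1$ we have $Z'=c_j$, $\Psi=\mathcal J=0$ and $\mathcal J'=\nu$.

**Step 4: the profile.** We claim that the profile exists for all $\tau>1$, with $\mathcal J>0$, $Z''<0$ and $Z\to-\infty$. For $j=1$ it is explicit:

$$Z=\tfrac12\tau^2-(\tau-1)^2,\qquad \mathcal J=2(\tau-1),\qquad \Psi=\tfrac13(\tau-1)^2(\tau-4). \tag{14}$$

Let $j\ge2$, and consider a bounded interval $(1,\tau_1)$ on which $\mathcal J>0$. There $Z''<0$ and

$$\mathcal J\mathcal J'=jZ'\mathcal J+\tau B\le C\sup_{[1,\tau]}\mathcal J ,$$

so $\mathcal J$ is bounded. Since $(\tau^{-j-1}Z)'=-\tau^{-j-2}\mathcal J$, the functions $Z$ and $Z'$ are bounded too. As $B$ is positive and increasing, $\mathcal J'\ge-C+c/\mathcal J$ near $\tau_1$, so $\mathcal J$ stays away from zero. The profile is therefore global.

If $Z'$ stayed nonnegative, $\mathcal J$ would increase and satisfy $\mathcal J\le(j+1)Z\le C\tau$. For large $\tau$ we would have $B\ge c\tau$, hence $Z''\le-c$, a contradiction. Thus $Z'$ becomes negative, and concavity proves the claim.

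By (13),

$$(\tau^{-2j-1}\Psi)'=-\tau^{-2j-2}Z'\mathcal J .$$

So $\tau^{-2j-1}\Psi$ decreases from zero while $Z'>0$ and increases afterwards. Also $\Psi'\ge y_1\to+\infty$, because $Z\to-\infty$. Hence $\Psi$ has exactly one zero $\tau_*>1$. It is simple, and $Z'(\tau_*)<0$.

At $\tau_*$, equations (11) and (13) give

$$y_1=\tfrac12Z'^2-(j+1)ZZ'/\tau .$$

If $Z(\tau_*)\ge0$, the right side is positive. But then concavity makes $z$ nonnegative along the whole trajectory, so $y_1\le0$. This contradiction shows that $Z(\tau_*)<0$.

**Step 5: closing the wedge.** Lemma A3 continues $U$ analytically to a neighborhood of $[1,\tau_*+1]\times\{0\}$. By (8), the continuation is still a field.

The quantities $J$, $w$ and $w'$ vanish where a trajectory leaves the front. Therefore

$$\frac{J}{\alpha^j(\tau-1)}\qquad\text{and}\qquad\frac{w}{\alpha^{2j+1}(\tau-1)^2}$$

are analytic. At $\alpha=0$ the first is positive. The second equals $-c_j\nu/2$ at $\tau=1$ and stays negative up to its simple zero $\tau_*$. These properties persist for small $\alpha$, with an analytic zero $\tau_*(\alpha)$.

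Let $\alpha_*(x)$ be the inverse of $\alpha\mapsto\alpha\tau_*(\alpha)$, and let $z_-(x)$ be the position at $x$ of the trajectory with index $\alpha_*(x)$. As $\alpha$ runs from $\alpha_*(x)$ to $x$, the position increases strictly from $z_-(x)$ to $z_+(x)$. Since $Z(\tau_*)<0$, we have $c_->0$. This proves the first two assertions.

The third follows from (14). There $\tau_*=4$ and $Z(4)=-1$, the function $Z$ vanishes at $2+\sqrt2<4$, and $\min\Psi/\tau^3=-1/12$. Every lemma used allows analytic parameters. ∎

### 3.2 Inserting the Wedge

**Theorem 3.** *Let $\mathbf T^0$ be any solution on an open set, with mean $u^0$. Suppose it is analytic near $\mathbf x_0\ne\mathbf x_S$, and each $\mathbf v_i$ is analytic near $(\mathbf x_0,T_i^0(\mathbf x_0))$. Suppose that the functions $\kappa_0,\dots,\kappa_{j-1}$ of (4) vanish near $\mathbf x_0$ and that $\kappa_j(\mathbf x_0)\ne0$.*

*Then, for all small $\delta>0$, there is another solution $\mathbf T$ on $\{u^0\le u^0(\mathbf x_0)+\delta\}$. It equals $\mathbf T^0$ outside a wedge with vertex $\mathbf x_0$. In the interior of the wedge it is analytic and $u<u^0$. The admissible range of $\delta$ is locally uniform in $\mathbf x_0$.*

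*Proof.* Take Cartesian coordinates centered at $\mathbf x_0$, with the $x$-axis along $\mathbf e$. Write the rays as $x\mapsto(x,Y(x,z))$, where $Y(0,z)=z$. For a curve $z(x)$, the differences $d_i=t_i-T_i^0$ satisfy

$$d_i'=F_i(\mathbf x,T_i^0+d_i,\xi)-\nabla T^0_i\cdot\xi,\qquad \xi=(1,Y_x+Y_zq). \tag{15}$$

This change of variables leaves $M$ unchanged. By (3), equation (15) has the form (10), with $A=\operatorname{diag}(a_i)\,ds/dx$ and with $\mathbf m$ a positive multiple of $(m_i)$.

Moreover, $\lambda_k\mathbf m$ is the $k$-th $x$-derivative of $p\exp(\int_{x'}^xA)\,\mathbf m(x')$ at $x=x'$. The two definitions of $\kappa_k$ thus have the same first nonvanishing index $j$ and the same value $\kappa_j(\mathbf x_0)$. After reflecting $z$ if necessary, Proposition 2 applies.

Shrink $x_1$ so that $z_+$ increases, $z_-$ decreases, and $u^0$ increases along all the new trajectories. Choose $\delta$ so that $u^0>u^0(\mathbf x_0)+\delta$ on the end $x=x_1$ of $\mathcal W$. Set $\mathbf T=\mathbf T^0+\mathbf d$ on $\mathcal W$, and $\mathbf T=\mathbf T^0$ elsewhere.

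We first check (S1). An old route that meets $\mathcal W$ follows a line $z=\text{const}$, so it stays in $\mathcal W$ until it leaves the domain. Points outside $\mathcal W$ therefore keep their old routes. A point of $\mathcal W$ is reached by the old route to $\mathbf x_0$, then the front, then a trajectory leaving the front.

For (S2), note that $u$ is Lipschitz along any Lipschitz curve $\gamma$, because $w$ has bounded gradient and vanishes on $z_\pm$. It suffices to prove

$$(u\circ\gamma)'\le\bar F(\gamma,\mathbf T(\gamma),\dot\gamma)\quad\text{almost everywhere}.$$

Outside $\mathcal W$, this is inherited from $\mathbf T^0$. Inside, it follows from (6) and (1). At almost every time when $\gamma$ lies on a side of $\mathcal W$, the derivative can be computed along that side, where (6) also holds. At almost every time when $\gamma$ is at the vertex, both sides of the inequality vanish. ∎

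**Remark 2.** For $j=1$, the new solution also solves (2) in Ishii's viscosity sense [11]. In that sense, each inequality at a discontinuity is required for one of the one-sided limits of the coefficients.

Indeed, $w_z\ne0$ on both sides of $\mathcal W$, so $u$ has concave kinks there. No test function touches $u$ from below at a kink. One that touches from above has its gradient on the segment between the two one-sided gradients. The subsolution inequality for $w$ is $H\le0$, where $H(\mathbf d,P)=P_x+\max_q(P_zq-pG)$ is convex in $P$. With $\mathbf d$ and $\nabla w$ denoting limits from inside,

$$H(0,0)=H(\mathbf d,\nabla w)=0,\quad H(0,\nabla w)=-\kappa_1z+O(x^3),\quad H(\mathbf d,0)=\kappa_1z+O(x^3).$$

So $H\le0$ on the whole segment, using the outer clocks on $z_+$ and the inner clocks on $z_-$.

Each one-sided limit of $T_i$ is carried to the interface by a trajectory from that side or by the front itself. Differentiating a test function along this trajectory gives the inequalities for the transport equations. At the vertex, $\mathbf T$ is differentiable with $\nabla\mathbf T=\nabla\mathbf T^0$.

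## 4 Uniqueness and Optimality Near the Starting Point

From now on, $\mathbf T^0$ is the classical solution and $r=|\mathbf x|$. Constants do not depend on the route, the solution or the small number $R$.

### 4.1 Comparing a Route with the Classical Solution

Let $\gamma$ be a route of small length $\ell$, parametrized by arc length $\sigma$. Let $\vartheta(\sigma)$ be the angle from $\mathbf e(\gamma)$ to $\dot\gamma$, and let $\mathcal E_i$ be the excess (1) at $(\gamma,T_i^0(\gamma))$. Put

$$\mathbf d=\mathbf t-\mathbf T^0(\gamma),\qquad w=p\mathbf d,\qquad Q=\int_0^\ell\vartheta^2,\qquad \Theta=\int_0^\ell|\vartheta|\le(\ell Q)^{1/2}.$$

**Lemma 4.** *Suppose $\gamma$ ends on the ray with launch angle $\alpha_E$. With $\Phi_i$ and $m_i$ evaluated on that ray,*

$$d_i(\ell)=\int_0^\ell\big(\mathcal E_i-\Phi_i(\ell,\sigma)m_i(\sigma)\sin\vartheta\big)\,d\sigma+O(\ell Q). \tag{16}$$

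*Proof.* By (3),

$$\dot d_i=a_i(\gamma)d_i+\mathcal E_i-m_i(\gamma)\sin\vartheta+O(|\vartheta||d_i|+d_i^2).$$

Since $m_i=O(\ell)$, Gronwall's inequality gives $|d_i|\le C(\ell\Theta+Q)$. The remainder therefore integrates to $O(\ell Q)$. Variation of constants yields (16), except that $a_i$ and $m_i$ are evaluated along $\gamma$.

The ray coordinates satisfy $\mathbf e\cdot\nabla s=1$, $\mathbf e\cdot\nabla\alpha=0$, $|\nabla s|\le C$ and $|\nabla\alpha|\le C/s$. Hence

$$|s(\gamma(\sigma))-\sigma|\le C\Theta,\qquad |\alpha(\gamma(\sigma))-\alpha_E|\le C\Theta/\sigma . \tag{17}$$

The second bound follows from the first when $\sigma$ exceeds a large multiple of $\Theta$, and it is trivial otherwise.

Now $a_i$ and $m_i/s$ are Lipschitz in $(s,\alpha)$. By (17), moving the evaluation to the ray changes $\Phi_im_i$ by $O(\Theta)$. This changes the integral by $O(\Theta^2)=O(\ell Q)$. ∎

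With $\mathcal E=\sum_ip_i\mathcal E_i$, we obtain

$$w(\ell)=\int_0^\ell\big(\mathcal E-K(\ell,\sigma)\sin\vartheta\big)\,d\sigma+O(\ell Q). \tag{18}$$

Since $K=O(\ell^2)$, it follows that

$$w(\ell)\ge cQ-C\ell^5,\qquad |\mathbf d(\ell)|\le C(\ell^{3/2}Q^{1/2}+Q). \tag{19}$$

These estimates apply to every route that competes for $V(\mathbf x)$. Indeed, $F_i\ge|\xi|/2$, so a route with mean time $O(r)$ has length $O(r)$.

They also apply to any solution $\mathbf T$ on $\Omega_R$. Condition (S2) along a classical ray gives $u\le Cr$, so the route in (S1) has $r\le\ell\le Cr$. Regarding $\mathbf d=\mathbf T-\mathbf T^0$ and $w=u-u^0$ as functions on $\Omega_R$, the same use of (S2) gives

$$w(\mathbf X(s,\alpha))\le\int_0^s\Big(\sum_ip_ia_id_i+C|\mathbf d|^2\Big)(\mathbf X(s',\alpha))\,ds'. \tag{20}$$

### 4.2 The Equivalence

**Theorem 5.** *For every ensemble as in Section 2.1, the following are equivalent.*

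- *(a) For all sufficiently small $R$, the classical solution is the only solution on $\Omega_R$.*
- *(b) $u^0=V$ near $\mathbf x_S$.*
- *(c) The kernel $K$ of the classical solution vanishes identically.*

*If they fail, then for every sufficiently small $R$ there is a continuum of piecewise analytic solutions on $\Omega_R$ with distinct means $u\le u^0$.*

*Proof.* Assume (c). By (18), every short route has $w(\ell)\ge cQ\ge0$, which proves (b).

Next, multiply (16) by $p_ia_i(\ell,\alpha_E)$ and sum over $i$. The kernel that appears is $\partial_\ell K=0$. By (17), replacing $a_i(\ell,\alpha_E)$ by $a_i(\gamma(\ell))$ costs $O(\Theta|\mathbf d|)=O(Q)$. At the end of the route we therefore have

$$\Big|\sum_ip_ia_id_i\Big|+|\mathbf d|^2\le CQ\le Cw .$$

For a solution, this holds at every point by (S1). Inequality (20) becomes $0\le w\le C\int_0^sw$ on each ray. Hence $w=0$, and then $\mathbf d=0$. This proves (a).

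Now assume that (c) fails. By analyticity, there is a least $j$ with $\kappa_j\not\equiv0$, and there is a ray on which $\kappa_j\ne0$ for all small $s>0$. Let $\mathbf x_E$ be the point where this ray meets $\partial\Omega_R$.

By the uniformity in Theorem 3, every point of the ray just before $\mathbf x_E$ is the vertex of a wedge solution on $\Omega_R$. Different vertices give different means, since the vertex minimizes $u^0$ on the support of $u^0-u$. So (a) fails. Inside each wedge $V\le u<u^0$, so (b) fails as well. ∎

### 4.3 Size of the Error and of the Ambiguity

**Theorem 6.** *For every ensemble as in Section 2.1 and all sufficiently small $R$:*

1. *At $\mathbf x=r\mathbf e_\phi\in\Omega_R$,*
$$u^0(\mathbf x)-V(\mathbf x)=\frac{\kappa_S(\phi)^2}{60\,g_S(\phi)}\,r^5+O(r^6).$$
2. *Every solution on $\Omega_R$ satisfies $0\le u-V\le Cr^5$.*

*Suppose in addition that $\kappa_S(\alpha)\ne0$ for a fixed $\alpha$, and let $\mathbf x_E$ be the point where that ray meets $\partial\Omega_R$. Then:*

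3. *Every solution on $\Omega_R$ satisfies $\sup_{\Omega_R}(u-V)\ge cR^5$.*
4. *The values $u(\mathbf x_E)$ of the solutions on $\Omega_R$ include an interval of length $cR^5$.*

*Proof.* Consider a route with $Q\le C\ell^5$, so that $\Theta\le C\ell^3$. Put $h_\ell(\sigma)=\kappa_S\sigma(\ell-\sigma)$, with $\kappa_S$ and $g_S$ taken at $\alpha_E$. By (9) and (18),

$$w(\ell)=\int_0^\ell(\mathcal E-h_\ell\sin\vartheta)\,d\sigma+O(\ell^6). \tag{21}$$

Let $g=\sum_ip_ig_i$ along the route. For small $h$,

$$\mathcal E-h\sin\vartheta\ge-\frac{h^2}{2g}+c\Big(\vartheta-\frac hg\Big)^2-C|h|^3 .$$

This follows from the expansion in (1) when $|\vartheta|$ is at most a large multiple of $|h|$, and from the lower bound in (1) otherwise.

By (17), $h_\ell/g=h_\ell/g_S+O(\ell^3)$. Since $\int_0^\ell h_\ell^2=\kappa_S^2\ell^5/30$, we conclude that

$$w(\ell)\ge-\frac{\kappa_S^2\ell^5}{60g_S}+c\int_0^\ell\Big(\vartheta-\frac{h_\ell}{g_S}\Big)^2d\sigma-C\ell^6. \tag{22}$$

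For these routes, $\ell=r+O(r^2)$ and $\alpha_E=\phi+O(r)$.

*Part 1.* By (19), any route with $w(\ell)\le0$ has $Q\le C\ell^5$. So (22) gives the required lower bound for $V$. For the upper bound at $\mathbf X(s_E,\alpha_E)$, use the route

$$s\mapsto\mathbf X\Big(s,\ \alpha_E-\frac{\kappa_S}{2g_S}(s_E-s)^2\Big),\qquad 0\le s\le s_E .$$

It has $\vartheta=h_\ell/g_S+O(\ell^3)$, so (21) gives the matching value.

*Part 2.* Write $w_+=\max(w,0)$. By (19), the route in (S1) has $Q\le C(w_++s^5)$. For any $\eta>0$ and small $R$, Young's inequality then gives

$$|\mathbf d|\le\eta\,w_+/s+C_\eta s^4 .$$

On a fixed ray, let $\omega(s)=\sup_{0<s'\le s}w_+(s')/s'$, which is finite. By (20), $\omega\le C\eta\,\omega+C_\eta s^4$. Choosing $\eta$ small gives $w\le Cs^5$. Together with Part 1, this proves the claim. It also shows that all routes in (S1) have $Q\le C\ell^5$.

*Part 3.* Take the route to $\mathbf x_E$ given by (S1), and let $\mathbf x'$ be its midpoint. Apply (22) to the whole route and to its first half. By (17), the corresponding values of $\alpha_E$ differ by $O(\ell^2)$. Using Part 1, we get

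$$(u-V)(\mathbf x_E)+(u-V)(\mathbf x')\ge c\int_0^{\ell/2}\Big[\Big(\vartheta-\frac{h_\ell}{g_S}\Big)^2+\Big(\vartheta-\frac{h_{\ell/2}}{g_S}\Big)^2\Big]d\sigma-C\ell^6 .$$

Since $h_\ell-h_{\ell/2}=\kappa_S\sigma\ell/2$, the right side is at least $c\kappa_S^2\ell^5-C\ell^6$.

*Part 4.* We need a wedge whose length is comparable to its distance from $\mathbf x_S$. Take the $x$-axis from $\mathbf x_S$ along $\mathbf e_\alpha$, and label the rays by their initial slope $z$. By Lemma 1, equation (15) has the form

$$\mathbf d'=A\mathbf d-x^2Nq+(\text{analytic terms at least quadratic in }\mathbf d\text{ and }xq),$$

where $pN=0$, and $pAN=\kappa_S$ at the origin. Substitute

$$x=\varepsilon(1+\tilde x),\quad z=\varepsilon^2\tilde z,\quad q=\varepsilon\tilde q,\quad \mathbf d=\varepsilon^4\tilde{\mathbf d},\quad w=\varepsilon^5\tilde w,$$

and regard $(\tilde w,\tilde{\mathbf d})$ as clocks with mean $\tilde w$. The resulting system is analytic in $\varepsilon$. At $\varepsilon=0$ it is

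$$\tilde w'=pA\tilde{\mathbf d}+\tfrac12g_S(1+\tilde x)^2\tilde q^2,\qquad \tilde{\mathbf d}'=-(1+\tilde x)^2N\tilde q .$$

After reflecting $z$ if necessary, Proposition 2 applies with $j=1$ and parameter $\varepsilon$. It gives a wedge over $\varepsilon\le x\le\varepsilon(1+x_1)$, with $x_1$ independent of $\varepsilon$. Its width in the plane is $O(\varepsilon^3)$, and $w\le-c\varepsilon^5\tilde x^3$ on the ray $z=0$.

Let $x_E$ be the abscissa of $\mathbf x_E$. For $x_E/(1+x_1/2)\le\varepsilon<x_E$, the far end of the wedge lies outside $\Omega_R$, so the proof of Theorem 3 yields a solution on $\Omega_R$. The value $w(\mathbf x_E)$ is continuous in $\varepsilon$. It is at most $-cR^5$ at one end of this range and tends to zero at the other. ∎

## 5 Examples

### 5.1 Example 1: Steady or Identical Members

If the currents are steady, then $a_i=0$ and $K=\sum_ip_im_i=0$. If the members are identical, then the $m_i$ are equal and have mean zero, so again $K=0$. In both cases Theorem 5 shows that, near $\mathbf x_S$, the system has one solution and that it is optimal. This covers the ensembles in Examples 1 and 4a of [1].

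### 5.2 Example 2: Linear-in-Time Currents

Let $\mathbf v_i=(0,\beta_it)$ near $t=0$. With the $x$-axis along $\mathbf e_\alpha$,

$$G_i=\sqrt{1+q^2}-\beta_it_i(\sin\alpha+q\cos\alpha)+O(t_i^2).$$

At the starting point, $a_i=-\beta_i\sin\alpha$, $b_i=\beta_i\cos\alpha$ and $g_i=1$. By (9) and Theorem 6,

$$\kappa_S=-\tfrac14\operatorname{Var}_p(\beta)\sin2\alpha,\qquad u^0-V=\frac{\operatorname{Var}_p(\beta)^2\sin^22\phi}{960}\,r^5+O(r^6).$$

Unless all the $\beta_i$ agree, the system has a continuum of solutions on every small $\Omega_R$, and none of them equals $V$ throughout $\Omega_R$.

The ensemble $(\mathbf v_a,\mathbf v_b)$ in Example 2 of [1] is of this type, with $\beta_{1,2}=\pm2\times10^{-4}$. For those weak currents the leading error term is below $2\times10^{-8}$ at $r=100$, so the effect is very small.

### 5.3 Example 3: Generic Ensembles

For fixed $\alpha$, $\kappa_S(\alpha)$ is an analytic function of the values and first derivatives of the currents at $(\mathbf x_S,0)$. When $n\ge2$ and $\alpha=\pi/4$, Example 2 shows that this function is not identically zero. All four parts of Theorem 6 therefore apply on an open dense set of these data.

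## 6 Conclusion

For analytic planar currents and near the starting point, the mean-time Hamilton-Jacobi system determines its answer exactly when that answer is optimal. When it is not, a route can cross the classical rays while matching their mean time, and acquire arrival times that are better for the rest of the journey. This produces new solutions. For generic ensembles, their spread is of the same order as their error.

Three questions remain. We construct each wedge only for a short distance past its vertex, and we do not know whether it can be continued globally in the sense of Definition 1. Our constructions use analyticity, so they do not cover currents that are merely smooth. Finally, we have not determined which solution, if any, the fast sweeping scheme of [1] selects as the mesh is refined.

## Appendix A. Analytic existence results

The first two lemmas are classical in type; see [12] for the general theory. All three hold with further analytic parameters, with the same proofs.

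**Lemma A1.** *Let $\Lambda$ be a constant diagonal matrix with entries at least $1$, and let $f,h$ be analytic near the origin. Suppose $h(0,\alpha,0,0,0)=0$ and $h_W(0,\alpha,0,0,0)$ is strictly lower triangular. Then*

$$U_\sigma=f(\sigma,\alpha,U,W),\qquad \sigma W_\sigma+\Lambda W=h(\sigma,\alpha,U,U_\alpha,W)$$

*has a unique analytic solution near the origin that vanishes at $\sigma=0$.*

*Proof.* The coefficients of $\sigma^l$ satisfy $lU_l=[f]_{l-1}$ and $(l+\Lambda)W_l=[h]_l$. By triangularity, these relations determine them recursively.

Replace all Taylor coefficients of $f$ and $h$ by their absolute values, obtaining $f^*$ and $h^*$, and consider $U_\sigma=f^*$, $W=h^*$. The implicit function theorem solves the second equation for $W$. The Cauchy-Kovalevskaya theorem then solves the first. By induction on $l$, this solution majorizes the formal one. ∎

**Lemma A2 (Briot-Bouquet).** *Let $f$ be analytic with $f(0,0)=0$, and suppose no eigenvalue of $L=f_W(0,0)$ is a positive integer. Then $xW'=f(x,W)$ has a unique analytic solution with $W(0)=0$.*

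*Proof.* The matrices $(l-L)^{-1}$, $l\ge1$, are uniformly bounded. On a small disc, the map $W\mapsto(x\partial_x-L)^{-1}(f(x,W)-LW)$ is therefore a contraction of a small ball in the space of absolutely convergent power series without constant term. ∎

**Lemma A3.** *Let $U^0$ solve $U^0_\tau=f(\tau,0,U^0,0)$ on $[\tau_0,\tau_1]$, with $f$ analytic near the curve $(\tau,0,U^0(\tau),0)$. Let $U(\tau_0,\cdot)$ be an analytic germ with $U(\tau_0,0)=U^0(\tau_0)$. Then it extends to an analytic solution of $U_\tau=f(\tau,\alpha,U,\alpha U_\alpha)$ near $[\tau_0,\tau_1]\times\{0\}$.*

*Proof.* Subtract $U^0$. The substitution $\alpha=\rho\alpha'$ does not change the operator $\alpha\partial_\alpha$. For small $\rho$, it makes the initial germ as small as we wish on the complex disc $|\alpha'|\le2$.

The Cauchy-Kovalevskaya theorem therefore gives a solution for small $\alpha$ on a $\tau$-interval whose length depends on $f$ and $U^0$, but not on the germ or the starting value of $\tau$. At $\alpha=0$ this solution agrees with $U^0$. Finitely many repetitions reach $\tau_1$. ∎
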